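# The Memory Cost of Exact Threshold Optimization on Independent Document Streams

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The straightforward way to set a filtering threshold is to rank all judged documents and cut the ranking where utility peaks. We ask how much of a document stream has to be remembered in order to find this cut exactly.

We consider $n$ independent, identically distributed documents, a fixed query, a linear utility, and regular score distributions. For any fixed success probability strictly between 0 and 1, the number of bits that is necessary and sufficient in one pass is
$$n^{2/3}\exp\!\big(-\Theta((\log n)^{1/3})\big).$$
The exponent $2/3$ reflects the fluctuation of the optimal rank. The second factor shows that a buffer covering this fluctuation can be beaten by more than any power of $\log n$.

The lower bound extends to approximately optimal cuts, and it holds even if the score distributions are known. For updated queries that converge fast enough, in a fixed number of dimensions and under uniform regularity, we give an incremental method that is exact with high probability and keeps $O(n^{2/3}\log n)$ documents.

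## 1. INTRODUCTION

A filtering system accepts a document when its score reaches a threshold. Given judged documents, the obvious threshold is the one that would have performed best on them. Arampatzis and van Hameren [1] call this the *straightforward empirical method*. They object that no incremental implementation of it is known, and that a buffer of limited size must eventually lose documents. Their score-distributional (S-D) method fits densities to the scores instead, and in its practical version its memory does not grow with the stream.

This leaves open what the straightforward method really costs. Documents that score far from the threshold can clearly be dropped. Near the threshold, however, gains and losses almost cancel, and a few late arrivals may move the best cut a long way. A system has to decide what to forget before it knows where the cut will be.

We determine this cost for independent documents with regular score distributions, assuming that every document in the stream is judged. Sec.2 describes the task and earlier work, Sec.3 states the memory bounds, and Sec.4 gives the algorithms. The proofs are in the appendices.

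## 2. THRESHOLDING IN ONE PASS

### 2.1 The Task

Each document has a score $x$, with a continuous distribution, and a *gain* $\xi$. The gain is a fixed $\lambda>0$ if the document is relevant and $-1$ otherwise. Every linear utility that favors correct decisions can be brought to this form; T9U has $\lambda=2$. The pairs $(x_i,\xi_i)$, $i\le n$, are independent and identically distributed (i.i.d.). The empirical and expected utilities are
$$U(\theta)=\sum_{i\le n}\xi_i\,\mathbf 1\{x_i\ge\theta\},\qquad u(\theta)=\mathsf E\big(\xi\,\mathbf 1\{x\ge\theta\}\big).$$
A threshold is *$\Delta$-optimal* if $U(\theta)\ge\max U-\Delta$, and *optimal* if this holds with $\Delta=0$.

A *one-pass algorithm* reads each document once and then outputs a threshold. It knows $n$ and may be randomized. Its *memory* is the number of bits it carries from one document to the next.

### 2.2 Earlier Work

The task is that of finding the best split in a decision tree. Domingos and Hulten [7] treat splits on i.i.d. streams approximately. Pham, Ta and Vu [11] find splits exactly with memory proportional to the number of distinct values, which here is $n$. For misclassification error, they come within $\varepsilon n$ of the optimum in memory $\tilde O(1/\varepsilon)$. Ta and Vu [13] prove an $\Omega(1/\varepsilon)$ lower bound, using adversarial streams. These results give neither sublinear memory for the exact cut nor a lower bound for a fixed regular distribution.

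The nearest analogue is due to Munro and Paterson [10], who find the exact median of a randomly ordered stream by keeping about $\sqrt n$ items around the current estimate. Guha and McGregor [8] give communication lower bounds for that problem. Our first algorithm borrows the Munro–Paterson window. Its width comes from the cube-root fluctuation of empirical maximizers [5, 9, 2].

The lower bound draws on three further ideas: the direct-sum use of information [3], a Shearer-type inequality [6], and Spitzer's exponent for Brownian motion in a wedge [12]. It also needs a quantitative form of the fact that the location of a Brownian extremum is sensitive to noise, which appears in work of Warren [14], following Tsirelson.

## 3. THE MEMORY REQUIREMENT

For a given $\theta^*$, let $p(\theta)$ be the probability of a score between $\theta$ and $\theta^*$. By *regular* we mean the following.

**ASSUMPTION 1.** *There are $\theta^*$ and $c,C>0$ such that*

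1. *near $\theta^*$, the scores have a density that lies between two positive constants;*
2. *$u(\theta^*)-u(\theta)\ge c\,p(\theta)^2$ for all $\theta$;*
3. *$|\mathsf E(\xi\mid x)|\le C\,p(x)$.*

This holds if $u$ has a unique maximum on $[-\infty,\infty]$, at a finite point near which the weighted relevant and non-relevant densities are positive and continuously differentiable, and at which they cross with different slopes. The Gaussian–exponential model of [1] is an example whenever its best threshold is unique, finite and positive.

**THEOREM 1.** *Let Assumption 1 hold and fix $0<\delta<1$. Let $M(n)$ be the least memory of a one-pass algorithm that outputs an optimal threshold with probability at least $\delta$. There are constants $a_1,a_2>0$, depending on $\delta$, $\lambda$ and the distribution, such that for large $n$*
$$n^{2/3}e^{-a_2(\log n)^{1/3}}\;\le\;M(n)\;\le\;n^{2/3}e^{-a_1(\log n)^{1/3}} .$$

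The algorithm behind the upper bound uses no knowledge of the distribution beyond the choice of one constant. The lower bound is the case $\Delta=0$ of the next result.

**THEOREM 2.** *Let Assumption 1 hold, and fix $0<\delta<1$ and $\gamma<1/3$. There is a constant $a_2$ such that, for large $n$ and $0\le\Delta\le n^\gamma$, every one-pass algorithm that outputs a $\Delta$-optimal threshold with probability at least $\delta$ has memory at least*
$$\frac{n^{2/3}}{(1+\Delta)^2}\,e^{-a_2(\log n)^{1/3}} .$$
*This remains true if the algorithm knows the distribution and has free access to all the scores.*

In particular, with probability tending to one, any method with $n^{o(1)}$ bits falls short of the training optimum by more than $n^\gamma$, for every $\gamma<1/3$. This concerns the training data only. It does not say that the straightforward threshold does better on unseen documents.

### 3.1 Why a Cube Root of the Logarithm?

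The following outline motivates the proofs but is not used in them. Utility, as a function of rank, behaves like a random walk over the roughly $n^{2/3}$ ranks where its maximum may fall. Consider the first fraction $s$ of the stream.

* These documents can be merged into bins of $H$ ranks, which saves a factor $H$. The lost detail moves the maximum with probability about $\sqrt s$ on each dyadic scale below $H$. So we can afford $\sqrt s\log H\approx1$.
* These documents carry about $s\log n$ bits of information on the location of the maximum. Once they have been read, all but a fraction $e^{-\Theta(s\log n)}$ of the bins can be abandoned.

The first saving is available early and the second late. They balance at $\log H\approx s\log n$, which gives $s\approx(\log n)^{-2/3}$. From now on we therefore write
$$\ell=\log n,\qquad s=\ell^{-2/3},\qquad H=e^{a\ell^{1/3}},\qquad\text{so that}\quad \sqrt s\,\log H=a. \tag{1}$$
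The constant $a$ will be small for the algorithm and large for the lower bound.

## 4. INCREMENTAL METHODS

### 4.1 A Shrinking Buffer

The first method also copes with query updates. Let the documents be i.i.d. vectors $\boldsymbol\omega\in\mathbb R^m$ with gains as before, where $m$ is fixed and $\|\boldsymbol\omega\|\le1$. After $j$ documents, scores are $\langle\boldsymbol q_j,\boldsymbol\omega\rangle$, and $\boldsymbol q_j$ may depend on the stream. Put $j_0=\lceil\ell^4\rceil$ and $h_j=\ell j^{-1/3}$.

**ASSUMPTION 2.** *Parts 1 and 2 of Assumption 1 hold uniformly for all queries near some $\boldsymbol q$, with $\theta^*$ a Lipschitz function of the query. With probability tending to one, $\|\boldsymbol q_j-\boldsymbol q\|\le C(\ell/j)^{1/3}$ for all $j_0\le j\le n$.*

By Hoeffding's inequality, Rocchio queries formed from the two class means satisfy the convergence condition.

Store the first $j_0$ documents, and let $\theta_{j_0}$ be optimal for them. For each later document $j$:

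* add it to the buffer, and rescore the buffer with $\boldsymbol q_j$;
* let $\theta_j$ maximize the utility of the buffer subject to $|\theta_j-\theta_{j-1}|\le h_j/4$;
* discard the documents that score farther than $h_j$ from $\theta_j$.

**THEOREM 3.** *Let Assumption 2 hold, or let the query be fixed and Assumption 1 hold. With probability tending to one, for all $j_0<j\le n$, the threshold $\theta_j$ is optimal for the first $j$ documents under the current query, and the buffer holds $O(j^{2/3}\log n)$ documents.*

### 4.2 Binning and Pruning

For a fixed query we can do better. Give the documents independent uniform *time stamps* in $[0,1]$, and let them arrive in stamp order. The stream remains i.i.d., and an algorithm can draw in advance how many documents fall in each range of stamps. Put
$$r=\lceil\ell^2\rceil,\qquad s_0=r/H,\qquad w=\lfloor n^{1/4}\rfloor,\qquad \eta=3(1+\lambda)\sqrt a,\qquad z=\eta s\sqrt H\,\ell .$$

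**Stage 1 (stamps up to $s_0$).** Run the shrinking buffer, counting the documents discarded above the threshold. Every $r$th Stage-1 document in the ranking is called a *post*. Retain the posts within $h/4$ of the final threshold, where $h$ is the final value of $h_j$. Consecutive posts delimit *bins*, and bin $i$ ends with post $i$. Maintain the total gain of each retained bin until the end of the stream.

**Stage 2 (stamps from $s_0$ to $s$).** Record separately the gain $T_i$ that bin $i$ receives in this stage. Afterwards compute
$$Z_i=\sum_{j=1}^{w}j^{-1/2}\,T_{i+1-j}$$
for every post at which these $w$ bins are retained. Post $i$ is *promising* if $Z_i\ge z$. Its *zone* consists of the $\lceil H\rceil$ bins on either side of it.

**Stage 3 (the rest).** Store the documents that fall in the zone of a promising post.

The bin totals determine the utility at every retained post, up to a common constant. Select the promising post with the highest utility. Within its zone, output a threshold that maximizes the utility of the *Stage-3 documents alone*. App.C shows that this attains the upper bound of Theorem 1.

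## 5. CONCLUSIONS

On regular i.i.d. streams, the straightforward method has an exact incremental implementation in sublinear memory, but none in fixed memory. For a fixed query we have found the memory required, up to the constant in front of $(\log n)^{1/3}$. The pruning method establishes an asymptotic rate, and we make no claim for it at practical stream lengths.

The constant remains open, as does the question whether the extra saving survives query updates. We have not treated nonlinear measures, or feedback that is restricted to retrieved documents.

# APPENDIX

Constants $c,C$ depend only on $\lambda$ and the model. The symbol $o(1)$ refers to $n\to\infty$ with the parameters $L,a,\epsilon$ fixed. We use the time stamps of Sec.4.2 throughout. They are independent of the ranked list of scores and gains. A document is *marked* if its stamp is at most $s$.

## A. THE UTILITY NEAR ITS MAXIMUM

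### A.1 Reduction to a Random Walk

Let $W_k$ be the total gain of the $k$ highest-scoring documents, and put $k^*=n\mathsf P(x\ge\theta^*)$. For a large constant $L$, the *core* consists of the ranks within $Ln^{2/3}$ of $k^*$. The *window* is a deterministic interval of ranks that extends between $2Ln^{2/3}$ and $3Ln^{2/3}$ on each side of $k^*$.

Let $\mathsf Q$ be the law obtained from the true law $\mathsf P$ by replacing the gains in the window with i.i.d. mean-zero gains in $\{\lambda,-1\}$, independent of everything else. These have variance $\lambda$.

**LEMMA 1.** *With $\mathsf P$-probability at least $1-CL^{-3/2}-o(1)$, all $n^{1/3}$-optimal cuts lie in the core. Moreover, for every event $E$,*
$$\mathsf P(E)\le e^{CL^3}\,\mathsf Q(E)^{1/2}+o(1). \tag{2}$$

*Proof.* Put $V=U-nu$. Symmetrization and Doob's inequality give
$$\mathsf E\sup_{p(\theta)\le h}|V(\theta)-V(\theta^*)|\le C\sqrt{nh}.$$
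Let $h\ge Ln^{-1/3}$. By Assumption 1.2, an $n^{1/3}$-optimal threshold with $h/2<p(\theta)\le h$ forces this supremum to exceed $cnh^2$. That has probability at most $C(nh^3)^{-1/2}$. Summing over $h=2^iLn^{-1/3}$, $i\ge0$, gives $CL^{-3/2}$.

By the Dvoretzky–Kiefer–Wolfowitz inequality, with probability $1-o(1)$ every threshold $\theta$ cuts at rank $n\mathsf P(x\ge\theta)\pm\ell\sqrt n$. The first claim follows.

On the same event, which depends on the scores only, Assumption 1.3 shows that the gains in the window have conditional means $\mu_k=O(Ln^{-1/3})$. Given the scores, the gains are independent. The likelihood ratio therefore has conditional second moment $\prod_k(1+\mu_k^2/\lambda)\le e^{CL^3}$, and Cauchy–Schwarz gives (2). ∎

### A.2 Four Estimates

We now work under $\mathsf Q$, and re-index the window so that $W_0=0,W_1,\dots,W_N$ is a centered random walk. A *$g$-maximizer* is a position at which the walk is within $g$ of its maximum. Let $\tau$ be the first maximizer. Lemmas 2–4 hold for walks of any length, and also with negated steps.

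**LEMMA 2.** *Let $R_t=\max_{k\le t}W_k$. For all $y$, $g\ge0$ and $t\ge1$,*
$$\mathsf Q(y\le R_t\le y+g)\le C(g+1)/\sqrt t .$$

*Proof.* We may assume $g\le\sqrt t$ and $t\ge2$. First take $y=0$, and let $\zeta$ be the exit time from $[-\sqrt t,g]$. By optional stopping for $W_k$, the exit is downward with probability at most $C(g+1)/\sqrt t$. Optional stopping for $W_k^2-\lambda k$ then gives $\mathsf E\zeta\le C(g+1)\sqrt t$. The event $R_t\le g$ requires a downward exit or $\zeta>t$, so the bound follows.

For general $y$, put $t'=\lfloor t/2\rfloor$. If the walk reaches $[y,\infty)$ by time $t'$, it must not rise by more than $g$ in the next $t'$ steps, and the first case applies. Otherwise $R_t$ is the sum of $W_{t'}$ and an independent variable, and the Berry–Esseen theorem applies. ∎

**LEMMA 3.** *Split a walk into $K$ blocks of $b$ steps, and let $\Delta\le\sqrt b$. Let $F_j$ be the event that block $j$, endpoints included, contains a $\Delta$-maximizer. If $E_j$ is determined by the stamps and the gains in block $j$, then*
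$$\mathsf Q(E_j\cap F_j)\le \frac{C\,\mathsf Q(E_j)^{1/2}}{\sqrt{j(K+1-j)}} .$$

*Proof.* Let $O$ be the oscillation of $W$ on the block. On $F_j$, the two walks leading away from the ends of the block never rise by more than $O+\Delta$. They are independent of each other, of the block and of the stamps. By Lemma 2, the conditional probability of this is at most $C(1+O/\sqrt b)^2/\sqrt{j(K+1-j)}$. Since $\mathsf EO^4\le Cb^2$, Cauchy–Schwarz completes the proof. ∎

We shall use repeatedly that $\sum_{j=1}^K(j(K+1-j))^{-1/2}\le C$. Define the *gap*
$$G(d)=\min\{W_\tau-W_k:\ |k-\tau|\ge d\},$$
with $\min\emptyset=\infty$.

**LEMMA 4.** *For $d\ge1$ and $g\ge0$, we have $\mathsf Q(G(d)\le g)\le C(g+1)/\sqrt d$.*

*Proof.* We may assume $d\ge2$. By reversal, it suffices to bound the probability that there are a maximizer $k_1$ and a $g$-maximizer $k_2\ge k_1+d$. Put $b=\lfloor d/2\rfloor$ and $K=\lfloor N/b\rfloor$. Then $k_1\in[(j-1)b,jb]$ for some $1\le j\le K-1$, and $k_2\ge jb$.

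The walk up to time $jb$ thus has a maximizer in its last block. By Lemma 3 this has probability at most $C/\sqrt j$. In addition, the maximum after $jb$ is within $g$ of the maximum before $jb$. Given the past, Lemma 2 bounds the probability of this by $C(g+1)/\sqrt{(K-j)b}$. Multiply, and sum over $j$. ∎

Let $B$ be the walk obtained by setting all marked gains to zero.

**LEMMA 5.** *Let $R\ge2$. With $\mathsf Q$-probability at least $1-C(s^{1/3}+\sqrt s\log R)$, the following holds. On every interval that contains $\tau$ and lies within distance $R$ of it, every maximizer of $B$ is a maximizer of $W$.*

*Proof.* Put $d_0=\lceil s^{-2/3}\rceil$. Except with probability $2sd_0\le Cs^{1/3}$, no step within $d_0$ of $\tau$ is marked, so that $B-W$ is constant there. It remains to show that $B_k<B_\tau$ for $d_0\le|k-\tau|\le R$.

Given the gains, $B_k-B_\tau$ equals $(1-s)(W_k-W_\tau)$ plus a sum of $|k-\tau|$ independent centered terms, each of variance at most $Cs$. By Kolmogorov's inequality, $B_k\ge B_\tau$ occurs for some $d\le|k-\tau|<2d$ with conditional probability at most $\min(1,Csd/G(d)^2)$. By Lemma 4, the expectation of this bound is at most
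$$\int_0^1\mathsf Q\Big(G(d)\le\sqrt{Csd/v}\Big)\,dv\le C\big(\sqrt s+d^{-1/2}\big).$$
Sum over $d=2^id_0\le R$. ∎

## B. THE LOWER BOUND

Put $b=\lceil(1+\Delta)^2H\rceil$. Since $b=o(n^{2/3})$, we can choose the window to consist of $K$ blocks of $b$ steps, with $K\ge n^{2/3}(1+\Delta)^{-2}/H$.

### B.1 Sensitivity of a Block

**LEMMA 6.** *Let $W$ be the walk on one block under $\mathsf Q$, and obtain $W'$ by redrawing its marked gains independently. The probability that $W$ and $W'$ share a $\Delta$-maximizer is at most $Ce^{-a/7}+o(1)$.*

*Proof.* We first pass to Brownian motion. Apply Skorokhod's embedding to three i.i.d. sequences, each divided by $\sqrt\lambda$: the shared gains, the original marked gains, and the redrawn gains. This gives independent standard Brownian motions $\beta_0,\beta_1,\beta_2$.

By Kolmogorov's inequality, with probability $1-o(1)$ the first $b$ embedding times, and the numbers of marks among the first $k\le b$ steps, all stay within $b^{0.6}$ of their means. Also with probability $1-o(1)$, all Brownian increments over intervals of length at most $3b^{0.6}$ in $[0,2b]$ are at most $b^{1/3}$ in modulus. Hence $W_{\lfloor t\rfloor}/\sqrt\lambda$ and $W'_{\lfloor t\rfloor}/\sqrt\lambda$ stay within $2b^{1/3}$ of, respectively,
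$$V(t)=\beta_0((1-s)t)+\beta_1(st),\qquad V'(t)=\beta_0((1-s)t)+\beta_2(st).$$

A shared $\Delta$-maximizer of the walks is therefore a shared $g$-maximizer of $V$ and $V'$, where $g=\Delta/\sqrt\lambda+4b^{1/3}\le C\sqrt b\,H^{-1/6}$. By Brownian scaling, we may replace $[0,b]$ by $[0,\kappa]$ with $\kappa=\lceil H^{1/3}\rceil$, and $g$ by a constant.

Put $\alpha=\pi-\arccos(1-s)$ and $\nu=\pi/\alpha$. For $s\le1/2$ we have $1+\sqrt{2s}/\pi\le\nu\le3/2$. We claim that, uniformly in such $s$,
$$\mathsf Q\Big(\max_{[0,t]}V\le y,\ \max_{[0,t]}V'\le y\Big)\le C\,(y/\sqrt t)^{\nu}. \tag{3}$$

The motions have correlation $1-s$. So the event says that a standard planar Brownian motion stays for time $t$ in a wedge of angle $\alpha$, starting within $2y$ of the apex. Mapping the wedge to a half-plane by the $\nu$th power shows that the motion reaches radius $v$ before leaving the wedge with probability at most $C(y/v)^\nu$.

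Stop the motion when it leaves the wedge or reaches radius $\sqrt t$. The expected stopping time is at most half the expected squared final radius, and hence at most
$$\int_0^{\sqrt t}v\,C(y/v)^\nu\,dv\le Ct\,(y/\sqrt t)^\nu .$$
Markov's inequality, together with the bound for reaching radius $\sqrt t$, proves (3).

Now argue as in Lemma 3, on unit time intervals. If interval $j$ contains a shared $g$-maximizer, then on both sides of it the pair obeys the constraint in (3), with $y$ equal to $g$ plus the two oscillations on the interval. These oscillations have bounded moments, so the probability is at most $C(j(\kappa+1-j))^{-\nu/2}$. As $\nu/2\le3/4$, the sum over $j$ is at most
$$C\kappa^{1-\nu}\le CH^{-\sqrt s/7}=Ce^{-a/7}.\qquad∎$$

### B.2 Proof of Theorem 2

Suppose that the memory is $M\le K/H$. We work under $\mathsf Q$ and fix $\epsilon>0$.

Let $\mathcal D$ comprise all scores and stamps, the gains outside the window, and the algorithm's random bits. Let $X_j$ be the marked gains in block $j$, let $X=(X_1,\dots,X_K)$, and let $Y$ be the unmarked gains in the window. The memory state $S$ at stamp $s$ is a function of $(\mathcal D,X)$. The output cut $\hat k$ is a function of $(\mathcal D,S,Y)$.

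Assign each cut in the window to one block containing it, and let $\hat J$ and $J$ be the blocks of $\hat k$ and $\tau$. Let $E$ be the event that $\hat k$ is a $\Delta$-maximizer of the window.

*Few blocks are remembered.* Call block $j$ *exposed* if the law of $X_j$ given $(\mathcal D,S)$ is farther than $\epsilon$, in total variation, from its law given $\mathcal D$. The $X_j$ are independent given $\mathcal D$, so
$$\sum_jI(X_j;S\mid\mathcal D)\le I(X;S\mid\mathcal D)\le M\log 2 .$$
By Pinsker's and Markov's inequalities, at most $M/\epsilon^3$ blocks are exposed, except with probability $\epsilon$. When this bound holds, let $\mathcal E$ consist of the exposed blocks and their neighbors. Otherwise let $\mathcal E$ be empty.

*The remembered blocks miss the maximum.* Write $\xi_1,\dots,\xi_N$ for the gains in the window, in rank order. They determine $J$, and are independent of $\mathcal D$. For a fixed set $A$ of marked positions, the chain rule and the independence of the gains give
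$$I(J;\xi_A)\le\sum_{k\in A}I(J;\xi_k\mid\xi_1,\dots,\xi_{k-1}).$$
Each position is marked with probability $s$. Averaging over $A$ therefore yields
$$I(J;\mathcal D,X)\le s\,I(J;\xi_1,\dots,\xi_N)\le s\log K\le\ell^{1/3}. \tag{4}$$

By Lemma 3, any fixed set of at most $3M/\epsilon^3$ blocks contains $J$ with probability at most
$$p_0=C\sqrt{M/(\epsilon^3K)}\le C\epsilon^{-3/2}H^{-1/2}.$$
The set $\mathcal E$ is a function of $(\mathcal D,X)$. Data processing for the event $J\in\mathcal E$, together with (4), gives
$$\mathsf Q(J\in\mathcal E)\le\frac{\ell^{1/3}+\log2}{\log(1/p_0)}\le\frac2a+o(1).$$
By Lemma 4, the probability that $E$ holds with $|\hat k-\tau|\ge b$ is at most $C(\Delta+1)/\sqrt b=o(1)$. Consequently
$$\mathsf Q(E,\ \hat J\text{ exposed})\le\epsilon+2/a+o(1). \tag{5}$$

*A forgotten block cannot be guessed.* Define
$$\psi_j=\max_k\ \mathsf Q(k\text{ is a }\Delta\text{-maximizer of }W\text{ restricted to block }j\mid\mathcal D,Y).$$
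This depends only on the marks and the unmarked gains in block $j$. Its square is at most the conditional probability that two redrawings of the block share a $\Delta$-maximizer. Lemma 6 thus gives $\mathsf E\psi_j^2\le Ce^{-a/7}+o(1)$. Applying Lemma 3 to the events $\psi_j>\epsilon$ and summing over $j$, we obtain
$$\mathsf Q(E,\ \psi_{\hat J}>\epsilon)\le C\epsilon^{-1}e^{-a/14}+o(1). \tag{6}$$

Finally, condition on $(\mathcal D,S,Y)$, which fixes $\hat k$ and $\hat J$. Given $\mathcal D$, the gains $Y$ are independent of $(X,S)$. So if $\hat J$ is not exposed, the conditional law of $X_{\hat J}$ is within $\epsilon$ of its original law. If also $\psi_{\hat J}\le\epsilon$, then $E$ has conditional probability at most $2\epsilon$. With (5) and (6),
$$\mathsf Q(E)\le3\epsilon+2/a+C\epsilon^{-1}e^{-a/14}+o(1).$$

By Lemma 1, the true success probability is at most $CL^{-3/2}+e^{CL^3}\mathsf Q(E)^{1/2}+o(1)$. Choosing $L$ large, then $\epsilon$ small, and then $a$ large makes this less than $\delta$. Success with probability $\delta$ therefore requires
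$$M>K/H\ge n^{2/3}(1+\Delta)^{-2}H^{-2},$$
which is Theorem 2 with $a_2=2a$. ∎

## C. THE UPPER BOUNDS

### C.1 Proof of Theorem 3

We use the relative Vapnik–Chervonenkis inequality [4, Theorem 5.1] in the following form. For a class of sets of fixed VC dimension, with probability $1-O(1/n)$, the number of the first $j$ documents in a set $E$ differs from $j\mathsf P(E)$ by at most $C(\sqrt{j\mathsf P(E)\ell}+\ell)$. This holds simultaneously for all $j\le n$ and all $E$ in the class.

Apply it to the sets specified by a query, an interval of scores and a value of the gain. By Assumption 1.2, any threshold that is optimal at step $j\ge j_0$ satisfies
$$cj\,p(\theta)^2\le C\big(\sqrt{j\,p(\theta)\,\ell}+\ell\big),$$
so $p(\theta)\le C(\ell/j)^{1/3}$. By Assumption 1.1 and the conditions on $\boldsymbol q_j$, it lies within $C(\ell/j)^{1/3}=o(h_j)$ of $\theta^*=\theta^*(\boldsymbol q)$.

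Suppose inductively that $\theta_i$ is optimal for $j_0\le i<j$. A document discarded at step $i$ scored farther than $h_i$ from $\theta_i$, and its score has since changed by $o(h_i)$. It is therefore still on the same side of $\theta^*$, at a distance greater than $h_j/2$.

Within $h_j/2$ of $\theta^*$, the utility of the buffer thus differs from the true utility by a constant. The search interval lies in this range and contains all optimal thresholds. Hence $\theta_j$ is optimal.

The documents kept have scores in an interval of probability $O(h_j)$. By the same inequality, there are $O(jh_j)=O(j^{2/3}\ell)$ of them. ∎

### C.2 Memory of the Pruning Method

Put $\Pi=n^{2/3}H^{-2/3}\ell^3$. Let $f_1<f_2<\cdots$ be the ranks of all the posts in the final ranking; these depend on the stamps only. By Chernoff bounds and App.C.1, the following hold with $\mathsf P$-probability $1-o(1)$:

* Every bin contains between $H/2$ and $2H$ documents, of which at most $4sH$ are marked.
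* Stage 1 keeps at most $\Pi$ documents. These include every Stage-1 document within $h/2$ of $\theta^*$, so the retained posts and their bins are correctly identified.
* The retained bins cover the window, because $nh/n^{2/3}\to\infty$.
* Gains in the retained bins have conditional means $O(h)=n^{-1/3+o(1)}$.

Condition on the scores, the stamps and the Stage-1 gains. Then $Z_i$ is a sum of independent terms, with total mean $o(1)$ and with squared ranges summing to at most $2(1+\lambda)^2sH\ell$. By Hoeffding's inequality, post $i$ is promising with probability at most
$$\exp\!\Big(-\frac{\eta^2s\ell}{4(1+\lambda)^2}\Big)\le H^{-2}.$$
A zone holds $O(H^2)$ documents, so Stage 3 stores $O(\Pi)$ documents in expectation. With probability $1-o(1)$, the method never holds more than $\Pi\ell$ scores and counters. We let it abort otherwise.

To store scores in $O(\ell)$ bits, restrict thresholds to the multiples of $n^{-3}$ in $[-n,n]$, and round and clip the scores accordingly. With probability $1-o(1)$ this grid separates all scores near $\theta^*$, so no cut that we use is lost. The memory is then $O(\Pi\ell^2)$, which is at most $n^{2/3}H^{-1/2}$ for large $n$.

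### C.3 Correctness of the Pruning Method

Let $\tau$ be the first maximizer in the window, and let $f_i$ be the last post with $f_i\le\tau$. Consider four statements:

* **(a)** Every increment of $W$ over at most $2H$ steps in the window has modulus at most $\sqrt H\ell^{2/3}$.
* **(b)** $G(H^2/2)>\sqrt H\ell^{2/3}$.
* **(c)** The conclusion of Lemma 5 holds with $R=3H^2$.
* **(d)** $Z_i\ge z$.

Let $\Gamma$ be the event that $\tau$ is in the core, the bins have the sizes given in App.C.2, and one of these statements fails. We show that, for $a\le1$,
$$\mathsf Q(\Gamma)\le C\sqrt a+o(1). \tag{7}$$

Statement (a) fails with probability $o(1)$ by Hoeffding's inequality, and so does (b) by Lemma 4. By Lemma 5 and Eq.(1), statement (c) fails with probability at most $Ca+o(1)$.

For (d), note that the $w$ bins ending at $f_i$ span $o(n^{2/3})$ ranks, and so lie in the window. Let $\Sigma$ be the analogue of $Z_i$ formed from the gains of *all* documents. Summation by parts gives
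$$\Sigma=\sum_{j=1}^w v_j\,(W_{f_i}-W_{f_{i-j}}),$$
where $v_j=j^{-1/2}-(j+1)^{-1/2}$ for $j<w$, and $v_w=w^{-1/2}$. These weights sum to 1 and satisfy $v_j\ge j^{-3/2}/4$. Since $\tau-f_{i-j}\ge jH/2$, statement (a) gives
$$\Sigma\ge\tfrac14\sum_{j\le w}j^{-3/2}\,G(jH/2)-\sqrt H\ell^{2/3}.$$

Call $j$ *bad* if $G(jH/2)\le100\eta\sqrt{jH}$. By Lemma 4, each $j$ is bad with probability at most $C\eta+o(1)$. By Markov's inequality, except with probability $C\eta+o(1)$, the indices that are not bad carry at least half of the sum $\sum_{j\le w}1/j\ge\ell/4$. In that case $\Sigma\ge3\eta\sqrt H\ell$ for large $n$.

By Hoeffding's inequality, with probability $1-o(1)$ the Stage-1 documents contribute at most $\ell^3$ in modulus to such a weighted sum. This holds simultaneously for all posts whose $w$ bins lie in the window.

Now condition on all gains and on the set of Stage-1 documents, which together determine $i$. Each remaining document belongs to Stage 2 independently, with probability $(s-s_0)/(1-s_0)=(1+o(1))s$. So $Z_i$ has conditional mean at least $2z$, and conditional variance $O(sH\ell)=o(z^2)$. Chebyshev's inequality gives (d), and (7) follows.

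We return to $\mathsf P$. By Lemma 1 and (7), except with probability
$$CL^{-3/2}+Ce^{CL^3}a^{1/4}+o(1), \tag{8}$$
all $n^{1/3}$-optimal cuts lie in the core, the events of App.C.2 hold, and (a)–(d) are true.

Then $\tau$ is a global maximizer, and $f_i$ is promising by (d). By (a), the selected post $f$ satisfies
$$W_f\ge W_{f_i}\ge W_\tau-\sqrt H\ell^{2/3}.$$
It therefore lies in the core, and (b) gives $|f-\tau|<H^2/2$. Its zone contains $\tau$ and lies within $3H^2$ of $\tau$.

The output maximizes $B$ on this zone, because the Stage-3 documents are exactly the unmarked ones. By (c), the output is optimal.

Choosing $L$ large and then $a$ small makes (8) less than $1-\delta$. This proves the upper bound of Theorem 1, with $a_1=a/2$. ∎
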